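# The Price of Heterogeneity in Group-Conditional Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) draws its guarantees from exchangeability, which is lost when calibration records come from clients with different distributions. We determine what this loss costs when coverage is required on each of $d$ overlapping groups under a mixture of the clients. We give a procedure, built from one smoothed quantile regression and a closed-form correction, that has finite-sample group-conditional coverage for arbitrary client distributions, even with one record per client. Efficiency is measured by a regret that equals the excess expected set size for the inverse-density score. With $n$ records and under regularity conditions, the regret is $O((d/n)^{2/3})$. Up to a logarithm, no valid procedure does better in the worst case, even on data that happen to be i.i.d. A procedure that may assume i.i.d. data attains $O(d/n)$. We also locate the gap. It appears when an individual can belong to three groups. Up to logarithms, it disappears with two groups per individual, with bounded score densities, or with two records per client.

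## 1 Introduction

A prediction set is useful when it is reliable for every population it serves and no larger than necessary. *Conformal prediction (CP)* provides reliability in finite samples if calibration and test data are exchangeable (Vovk et al., 2005). In a federation they are not: each hospital or device has its own distribution, and the test point comes from a mixture of these.

*Federated CP* (Lu et al., 2023) restores marginal coverage under such a mixture by charging one virtual test point to every client. Bhattacharyya and Barber (2024) showed that a much smaller charge is enough, since a weighted quantile loses at most the weight of a single record. Heterogeneity is therefore essentially free for marginal coverage. Other approaches assume that the clients themselves are exchangeable (Lee et al., 2023; Shen and Yu, 2026), or lose coverage in proportion to total variation distances (Barber et al., 2023).

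For i.i.d. data, CondCP (Gibbs et al., 2025) covers each of $d$ overlapping groups, with over-coverage of order $d/n$. Uniform convergence gives the slower order $\sqrt{d/n}$ (Duchi, 2025). Taking a union of per-group sets is valid, but can remain conservative at every sample size (Aldirawi and Guo, 2026).

The closest work is GC-FCP (Wen et al., 2026), which combines the two settings. It keeps one virtual test point per client, so its correction does not shrink as clients are added. With fewer than $1/\alpha-1$ records per client, it returns every label. This raises the question of whether heterogeneity is also free for overlapping groups. We show that it is not, and we determine its price.

Our contributions are as follows.

- We introduce *replacement-corrected federated CP* (RC-FCP). It is valid for all groups, client distributions and local sample sizes. Its efficiency bound does not involve the number of group intersections.
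- We prove a lower bound for all valid procedures. Together, the two results give the minimax regret
$$\widetilde\Theta\Big(\frac dn\,\min\big\{\kappa,\ \sqrt B,\ (n/d)^{1/3}\big\}\Big),$$
where $\kappa$ is a combinatorial condition number of the groups and $B$ bounds the score density.
- We show that a second record at each client restores the order $1/n$.

Several ingredients are borrowed. The replace-one identity is from Bousquet and Elisseeff (2002), and Ndiaye (2022) used stability bounds to enlarge conformal sets. We use smoothed quantile regression (He et al., 2023) and the self-concordance argument of Bach (2010). The lower bound uses a covariance identity of fingerprinting type (Dwork et al., 2015). A separation between one and two samples per source is known in distribution testing (Garg et al., 2023).

**Table 1.** Regret of valid procedures on the class $\mathcal P_{\rm at}(8d,B)$ of Section 2, for $d\ge\log_2 n$ and $n\gtrsim d^4\log^3n$.

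| Setting | Regret |
|---|---|
| i.i.d. data assumed, or at least two records per client | $O(d/n)$ |
| One record per client, at most two groups per individual | $O(d\log n/n)$ |
| One record per client, $B=O(1)$ | $O(d/n)$ |
| One record per client, three or more groups per individual, $B=\infty$ | $\widetilde\Theta((d/n)^{2/3})$ |

## 2 Problem Setting

We adopt the model of Wen et al. (2026). Client $k\in[K]$ holds $n_k\ge1$ records drawn from $P_k$, and all records are independent. The independent test point $Z=(X,Y)$ follows $P=\sum_k\pi_kP_k$, with known weights $\pi_k>0$.

Write $\mathcal D=(Z_i)_i$ for the records, and give each record of client $k$ the weight $w_i=\pi_k/n_k$. The *effective sample size* is
$$n=1/\max_iw_i .$$
It equals the total number of records when $\pi_k\propto n_k$. For a fixed score function $s$, put $S=s(X,Y)$ and $S_i=s(Z_i)$. Let $\tau=1-\alpha\in(0,1)$ be the target coverage.

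**Groups:** A finite family $\mathcal G$ of groups covers $\mathcal X$. Let $\mathcal F$ be the span of their indicators, $\mathcal F_+$ its nonnegative members, and $d=\dim\mathcal F$. The vector $\phi(x)\in\{0,1\}^d$ lists indicators that form a basis of $\mathcal F$. An *atom* $A$ is a nonempty level set of $\phi$. We write $\phi_A$ for its value, $p_A=P(X\in A)$, and $\phi_i=\phi(X_i)$.

The *imbalance* $\kappa\ge1$ is the largest absolute coordinate of any $\phi_A$ in any basis of $\mathbb R^d$ made of atom vectors. This is the circuit imbalance studied in linear programming (Ekbatani et al., 2022). It equals $1$ for intervals, hierarchies and two crossed partitions, whose incidence matrices are totally unimodular. It is at most $2$ if every $x$ lies in at most two groups.

**Validity:** A procedure returns a possibly randomized set $\mathcal C(x\mid\mathcal D)$. For $z=(x,y)$, let $c(z;\mathcal D)$ be the probability that this set contains $y$. The procedure is *valid* if, for all $P_1,\dots,P_K$,
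$$\mathbb P\big(Y\in\mathcal C(X\mid\mathcal D)\mid X\in G\big)\ge\tau\quad\text{for every }G\in\mathcal G\text{ with }P(X\in G)>0. \tag{1}$$
Its *over-coverage* is $\mathrm{Ov}=\max_G\mathbb E[\mathbf 1_G(X)(c(Z;\mathcal D)-\tau)]$.

**Efficiency:** Let $\ell(r)=r_+-\tau r$ be the pinball loss. Let $g^*=\phi^\top\beta^*$ minimize $\mathcal L(\beta)=\mathbb E\,\ell(\phi(X)^\top\beta-S)$. The *oracle* is the population version of CondCP, $c^*=\mathbf 1\{S\le g^*(X)\}$. For continuous scores it satisfies $\mathbb E[\phi(X)(c^*-\tau)]=0$. The *regret* of a procedure is
$$\mathrm{Reg}=\mathbb E[S\,c(Z;\mathcal D)]-\mathbb E[S\,c^*].$$
The oracle's optimality condition gives
$$\mathrm{Reg}=\mathbb E\big[|S-g^*(X)|\,|c-c^*|\big]+\mathbb E\big[g^*(X)(c-\tau)\big],\qquad \mathbb E[Sc^*]=\tau\,\mathbb ES-\mathcal L(\beta^*). \tag{2}$$

For a general score, regret is thus weighted disagreement with the oracle plus weighted over-coverage. For $s(x,y)=1/p(y\mid x)$, with sets restricted to the support of $p(\cdot\mid x)$, it is exactly the excess expected Lebesgue measure of the set. This is the usual length criterion; see Kiyani et al. (2024).

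**Regularity:** The following conditions are used only for efficiency. Fix $0<b\le\min(\alpha,\tau)/4$. For $B\in[1,\infty]$, the class $\mathcal P(L,B)$ contains the mixtures $P$ such that:

1. $S\in[0,1]$, and given any atom of positive probability, $S$ has a density between $b$ and $B$ on $[0,1]$;
2. $b\le g^*\le1-b$;
3. $\Sigma=\mathbb E\,\phi(X)\phi(X)^\top$ is invertible and $\phi(x)^\top\Sigma^{-1}\phi(x)\le L$ for all $x$.

Taking expectations in condition 3 shows that $L\ge d$. The subclass $\mathcal P_{\rm at}(L,B)$ requires $p_A\ge1/L$ for every atom, which implies condition 3. Nothing further is assumed about individual clients.

The constants $C,C_0,c_0$, and those hidden in $\lesssim$, depend only on $\alpha$ and $b$. We take $n\ge3$ in the efficiency bounds.

## 3 Preliminaries

GC-FCP fits a quantile regression in which the test point has weight $W=\sum_k\pi_k/(n_k+1)$ and the records have total weight $1-W$. If a label is rejected, optimality along any group containing the test point gives $\tau W\le\alpha(1-W)$. Hence no label is rejected when $W>\alpha$, however large $K$ is.

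One virtual replacement is in fact sufficient. Let $\mathcal D^{i\leftarrow z}$ denote $\mathcal D$ with record $i$ replaced by $z$, keeping its weight. Let $Z_i'$ be an independent copy of $Z_i$.

**Lemma 3.1 (Replacement).** For every bounded measurable $F$,
$$\mathbb E\,F(Z;\mathcal D)=\sum_iw_i\,\mathbb E\,F(Z_i;\mathcal D^{i\leftarrow Z_i'}). \tag{3}$$
Suppose that $a_i(\mathcal D)\in[0,1]$ satisfy $\sum_iw_if(X_i)(a_i(\mathcal D)-\tau)\ge0$ for all $\mathcal D$ and all $f\in\mathcal F_+$. If $c(z;\mathcal D)\ge a_i(\mathcal D^{i\leftarrow z})$ for all $i,z,\mathcal D$, then
$$\mathbb E\big[f(X)(c(Z;\mathcal D)-\tau)\big]\ge0\quad\text{for all }f\in\mathcal F_+. \tag{4}$$

The effect of a replacement on other atoms is controlled by the imbalance. The next lemma is a standard consequence of the geometry of weighted least squares (Ben-Tal and Teboulle, 1990).

**Lemma 3.2 (Cross-influence).** If $H=\sum_Ah_A\phi_A\phi_A^\top$ is invertible and all $h_A\ge0$, then
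$$|\phi_A^\top H^{-1}\phi_{A'}|\le\kappa\,\phi_A^\top H^{-1}\phi_A\quad\text{for all atoms }A,A'.$$

*Proofs:* See Appendix A.

## 4 Replacement-Corrected Federated Conformal Prediction

### 4.1 Arbitrary Local Sample Sizes

Fix a bandwidth $\sigma>0$. Let $\psi(u)=1/(1+e^{-u})$ and $\ell_\sigma(r)=\sigma\log(1+e^{r/\sigma})-\tau r$, so that $\ell_\sigma'(r)=\psi(r/\sigma)-\tau$.

**Algorithm 1 (RC-FCP).** If the $\phi_i$ do not span $\mathbb R^d$, return $\mathcal Y$. Otherwise proceed as follows.

1. Compute the minimizer $\hat\beta$ of $\hat{\mathcal L}_\sigma(\beta)=\sum_iw_i\,\ell_\sigma(\phi_i^\top\beta-S_i)$.
2. Compute the Hessian $\hat H=\sum_iw_ih_i\phi_i\phi_i^\top$, where $h_i=\ell_\sigma''(\phi_i^\top\hat\beta-S_i)$.
3. Put $\lambda(x)=(\phi(x)^\top\hat H^{-1}\phi(x))^{1/2}$ and $\Lambda(x)=\max\{\lambda(x),\max_i\lambda(X_i)\}$. Set
$$\delta(x)=\begin{cases}\dfrac4n\,\lambda(x)\min\{\Lambda(x),\kappa\lambda(x)\},&4\Lambda(x)^2\le n\sigma,\\ +\infty,&\text{otherwise.}\end{cases}$$
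4. Draw a standard logistic variable $\xi$ and return
$$\mathcal C(x\mid\mathcal D)=\{y:\ s(x,y)\le\phi(x)^\top\hat\beta+\delta(x)+\sigma\xi\}.$$

Any upper bound on $\kappa$, including $\infty$, may be used in step 3.

**Communication overhead:** A client with one record sends its score and $d$ bits. A larger client can instead send $O(d^2)$ numbers per Newton iteration.

**Computational overhead:** The regression is solved once. Each test point then costs $O(d^2)$ operations, with no further optimization.

### 4.2 At Least Two Records per Client

When all $n_k\ge2$, split each client's records as evenly as possible into two halves. Within each half, reweight so that client $k$ has total weight $\pi_k$. All weights are then at most $\omega=3/n$. We call the following procedure *two-stage RC-FCP*.

**First stage:** Minimize the weighted pinball loss over $\mathcal F$ on the first half, obtaining $\hat g$. The optimality conditions provide numbers $a_i\in[0,1]$ with $\sum_iw_i(a_i-\tau)\phi_i=0$, where $a_i=1$ if $S_i<\hat g(X_i)$ and $a_i=0$ if $S_i>\hat g(X_i)$. Retain only
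$$\eta_A=\sum_{i:X_i\in A}w_i(a_i-\tau),\qquad\text{which satisfy }\sum_A\eta_A\phi_A=0 .$$
These numbers move coverage between atoms without changing the total in any group.

**Second stage:** On the second half, define
$$R_A(t)=\sum_{i:X_i\in A}w_i(\mathbf 1\{S_i\le t\}-\tau),\qquad t_A^{(j)}=\inf\{t:R_A(t)\ge\eta_A+j\omega\}.$$
The rule $\mathcal C^{(j)}$ returns $\mathcal Y$ everywhere if some atom has $\eta_A>0$ and $t_A^{(j)}=+\infty$. Otherwise it returns $\{y:s(x,y)\le t_A^{(j)}\}$ for $x\in A$. The procedure outputs $\mathcal C^{(1)}$.

## 5 Guarantees and Limits

### 5.1 Group-Conditional Coverage

**Theorem 5.1 (Finite-sample validity).** For every group family, score function, bandwidth and choice of client distributions, RC-FCP satisfies (4), and hence (1). The same holds for two-stage RC-FCP when all $n_k\ge2$.

*Proof:* See Appendix B.

### 5.2 Efficiency

**Theorem 5.2 (Regret of RC-FCP).** Let $P\in\mathcal P(L,B)$ and $L'=Ld$, or let $P\in\mathcal P_{\rm at}(L,B)$ and $L'=L$. Suppose that $C_0L'\log n/n\le\sigma\le1/(C_0L)$, and put $B_\sigma=\min\{B,1/\sigma\}$. Then
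$$\max\{\mathrm{Reg},\mathrm{Ov}\}\lesssim B_\sigma\sigma^2+\frac1n\min\big\{\kappa d,\sqrt{LdB_\sigma}\big\}. \tag{5}$$
In particular, if $n\ge CL^4\log^3n$, the choice $\sigma=\min\{(Ld/n^2)^{1/3},\,(\kappa d+C_0L'\log n)/n\}$ gives
$$\max\{\mathrm{Reg},\mathrm{Ov}\}\lesssim\min\Big\{\frac{\kappa d+L'\log n}{n},\ \frac{\sqrt{LdB}}{n},\ \Big(\frac{Ld}{n^2}\Big)^{1/3}\Big\}. \tag{6}$$

This bandwidth does not depend on $B$. The class $\mathcal P(L,B)$ allows exponentially many atoms, most of which may contain no record.

**Theorem 5.3 (Two records per client).** Let $P\in\mathcal P_{\rm at}(L,\infty)$, let all $n_k\ge2$, and let $n\ge CL^4\log^3n$. If there are $N\le L$ atoms, two-stage RC-FCP satisfies $\max\{\mathrm{Reg},\mathrm{Ov}\}\lesssim N/n$.

*Proofs:* See Appendix C.

Taking $K=1$ in Theorem 5.3 gives the benchmark for procedures that may assume i.i.d. data.

### 5.3 The Price of Heterogeneity

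**Theorem 5.4 (Lower bound for all valid procedures).** Let $J,M$ be positive integers with $\kappa=2^J\ge256/\min(\alpha,\tau)$, and let $d=3JM$. There exist

- a family of $d$ groups with imbalance $\kappa$ and $d+M$ atoms, in which every $x$ lies in at most three groups, and
- a conditional density $p(y\mid x)$, with score $s=1/p$,

with the following property. Take any procedure for $n$ equally weighted clients with one record each. Suppose that it satisfies (1) whenever all clients share this conditional density. Then, for some $P\in\mathcal P_{\rm at}(8d,24\kappa^2)$ and $P_1=\dots=P_n=P$, its excess expected set size satisfies
$$\mathrm{Reg}\ge\frac{c_0}{J}\min\Big\{\frac{\kappa d}{n},\ \frac1{\kappa^2}\Big\}.$$

*Proof:* See Appendix D.

The procedure may be randomized, may treat clients asymmetrically, and may know $p(y\mid x)$. The loss occurs on i.i.d. data, so it is the cost of guarding against heterogeneity that may be absent.

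The construction is a chain of groups in which each link doubles a coverage imbalance. An efficient procedure must react at the far end of the chain $\kappa$ times as strongly as the data change at the near end. Clients whose single record may fall at either end turn this reaction into a coverage bias of order $\kappa/n$. Such clients cannot be detected, so the bias must always be offset.

**Corollary 5.5 (Minimax regret).** Consider $n$ equally weighted clients with one record each. For each group family, take the smallest worst-case regret on $\mathcal P_{\rm at}(8d,B)$ among valid procedures. Let $\mathfrak R$ be the supremum of this value over families with at most $d$ groups and imbalance at most $\kappa$. Put $\Gamma=\min\{\kappa,\sqrt B,(n/d)^{1/3}\}$. If $d\ge\log_2n$, $n\ge Cd^4\log^3n$ and $\Gamma\ge C$, then
$$\frac dn\cdot\frac{\Gamma}{\log\Gamma}\ \lesssim\ \mathfrak R\ \lesssim\ \frac dn\,(\Gamma+\log n).$$

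*Proof:* The upper bound is (6). For the lower bound, apply Theorem 5.4 with $2^J\in(\Gamma/10,\Gamma/5]$ and $M=\lfloor d/(3J)\rfloor$. Since $3J\le\log_2n\le d$, this uses between $d/2$ and $d$ groups. ∎

The exponent $2/3$ is a worst case over families, and about $\log_2n$ groups suffice to force it. For a fixed family, (6) is $O(\log n/n)$, with a constant that can be exponential in $d$.

## 6 Conclusion

Finite-sample group-conditional coverage under a mixture needs only independent records, and one smoothed regression achieves it. With one record per client, giving up identical distributions raises the worst-case regret from $d/n$ to about $(d/n)^{2/3}$. This is unavoidable, and it requires both an ill-conditioned group family and concentrated scores.

The guarantees average over the calibration data, and regret equals set size only for the inverse-density score. It remains open to remove the logarithmic factors and to extend Theorem 5.3 from $\mathcal P_{\rm at}(L,\infty)$ to $\mathcal P(L,\infty)$.

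## A Proofs for Section 3

**Lemma 3.1.** The law $P$ is the $w$-weighted average of the laws of the records. Hence $\mathbb EF(Z;\mathcal D)=\sum_iw_i\mathbb EF(Z_i';\mathcal D)$. Exchanging $Z_i$ and $Z_i'$ in the $i$-th term gives (3). For (4), apply (3) to $f(X)(c-\tau)$ and use $c(Z_i;\mathcal D^{i\leftarrow Z_i'})\ge a_i(\mathcal D)$. ∎

**Lemma 3.2.** Expand $\det(H+t\phi_{A'}\phi_A^\top)$ by the Cauchy–Binet formula and compare the coefficients of $t$:
$$\det(H)\,\phi_A^\top H^{-1}\phi_{A'}=\sum_T\Big(\prod_{A''\in T}h_{A''}\Big)\det(\phi_T,\phi_A)\det(\phi_T,\phi_{A'}).$$
Here $T$ ranges over sets of $d-1$ atoms. If $\det(\phi_T,\phi_A)\ne0$, Cramer's rule gives $|\det(\phi_T,\phi_{A'})|\le\kappa|\det(\phi_T,\phi_A)|$. Comparing with the same identity for $A'=A$ proves the claim. ∎

## B Proof of Theorem 5.1

Since $|(\log\psi')'|\le1$, we have
$$e^{-|t|/\sigma}\,\ell_\sigma''(r)\le\ell_\sigma''(r+t)\le e^{|t|/\sigma}\,\ell_\sigma''(r). \tag{7}$$
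For every dataset, the smoothed objective has a minimizer, and its fitted values at the records are unique.

**Lemma B.1 (Stability).** Suppose that the $\phi_j$ span $\mathbb R^d$ and $4\Lambda(x)^2\le n\sigma$. Let $\beta'$ minimize the smoothed objective on $\mathcal D^{i\leftarrow(x,y)}$, and put $v=\beta'-\hat\beta$. Then $\max_j|\phi_j^\top v|\le\sigma\log2$, and for every $x'$,
$$|\phi(x')^\top v|\le\tfrac4n\,\lambda(x')\min\{\Lambda(x),\kappa\lambda(x')\}.$$

*Proof.* Let $\bar H=\int_0^1\nabla^2\hat{\mathcal L}_\sigma(\hat\beta+tv)\,dt$, computed on $\mathcal D$. The two stationarity conditions give
$$\bar Hv=\nabla\hat{\mathcal L}_\sigma(\beta')=\gamma\phi_i+\gamma'\phi(x),\qquad|\gamma|,|\gamma'|\le1/n. \tag{8}$$
Assume $v\neq0$ and put $u=\max_j|\phi_j^\top v|/\sigma$. By (7), $\bar H\succeq m\hat H$ with $m=(1-e^{-u})/u$.

Multiplying (8) by $v^\top$ gives $m\|v\|_{\hat H}\le2\Lambda(x)/n$. Also $\sigma u\le\Lambda(x)\|v\|_{\hat H}$. Therefore
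$$1-e^{-u}=mu\le\frac{2\Lambda(x)^2}{n\sigma}\le\frac12 .$$
It follows that $u\le\log2$ and $\bar H^{-1}\preceq2\hat H^{-1}$.

By (8), $\phi(x')^\top v=\phi(x')^\top\bar H^{-1}(\gamma\phi_i+\gamma'\phi(x))$. Cauchy–Schwarz bounds this by $4\lambda(x')\Lambda(x)/n$. Lemma 3.2, applied to $\bar H$, bounds it by $4\kappa\lambda(x')^2/n$. ∎

**RC-FCP.** Put $a_i(\mathcal D)=\psi((\phi_i^\top\hat\beta-S_i)/\sigma)$. Stationarity gives
$$\sum_iw_i(a_i-\tau)\phi_i=0. \tag{9}$$
Whenever the algorithm does not default to $\mathcal Y$, Lemma B.1 with $x'=x$ gives
$$c(z;\mathcal D)=\psi\big((\phi(x)^\top\hat\beta+\delta(x)-s(z))/\sigma\big)\ge a_i(\mathcal D^{i\leftarrow z})\quad\text{for all }i.$$
Lemma 3.1 now applies.

**Two-stage RC-FCP.** Condition on the first half, and let $\mathcal D$ denote the second. A replacement changes each $R_A(t)$ by at most $\omega$. Hence, if $\mathcal D$ and $\mathcal D'$ differ in one record,
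$$\mathcal C^{(j)}(\cdot\mid\mathcal D')\subseteq\mathcal C^{(j+1)}(\cdot\mid\mathcal D). \tag{10}$$
Let $a_i(\mathcal D)=\mathbf 1\{Y_i\in\mathcal C^{(0)}(X_i\mid\mathcal D)\}$. Each $R_A$ is a right-continuous step function with $R_A(+\infty)\ge0$. So either all $a_i=1$, or $\sum_{i:X_i\in A}w_i(a_i-\tau)\ge\eta_A$ for every atom.

Since $\sum_A\eta_Af(A)=0$ for $f\in\mathcal F$, the first hypothesis of Lemma 3.1 holds in both cases. The second is (10) with $j=0$. ∎

## C Proofs for Section 5.2

### C.1 Proof of Theorem 5.2

Write $\|v\|_\infty=\sup_x|\phi(x)^\top v|$, so that $\|v\|_\infty\le\sqrt L\|v\|_\Sigma$. Let $\mathcal B=\{\beta:\|\beta-\beta^*\|_\infty\le b/2\}$. The constant $C_0$ is taken sufficiently large.

**Step 1: The population fit.** Let $\beta_\sigma$ minimize $\mathcal L_\sigma=\mathbb E\hat{\mathcal L}_\sigma$. Since $0\le\ell_\sigma-\ell\le\sigma$, we have $\mathcal L(\beta_\sigma)\le\mathcal L(\beta^*)+\sigma$.

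If $\|v\|_\infty=b/4$, the lower bound on the density gives
$$\mathcal L(\beta^*+v)-\mathcal L(\beta^*)\ge\tfrac b2\|v\|_\Sigma^2\ge\frac{b^3}{32L}>\sigma .$$
By convexity, $\|\beta_\sigma-\beta^*\|_\infty\le b/4$.

**Step 2: A good event.** Define
$$Q(\beta)=\sum_iw_ie^{-|\phi_i^\top\beta-S_i|/(2\sigma)},\qquad\zeta=\Sigma^{-1/2}\nabla\hat{\mathcal L}_\sigma(\beta_\sigma).$$
We claim that, with probability at least $1-1/n$,
$$\nabla^2\hat{\mathcal L}_\sigma(\beta)\succeq\tfrac b{14}\Sigma\ \text{ and }\ Q(\beta)\lesssim B_\sigma\sigma\ \text{ for all }\beta\in\mathcal B,\qquad\|\zeta\|^2\lesssim\frac{d\log n}n. \tag{11}$$
The ball $\mathcal B$ has a $\sigma$-net with at most $n^d$ points. Passing to the nearest net point changes the Hessian and $Q$ by a factor of at most $e$.

*Hessian.* We use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with expected sum at least $\mu I$, is at least $\mu I/2$ except with probability $de^{-\mu/(8R)}$.

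For $\beta\in\mathcal B$, the expected Hessian is at least $b(\psi(1)-\psi(-1))\Sigma\succeq(2b/5)\Sigma$. After conjugation by $\Sigma^{-1/2}$, each summand has norm at most $L/(4n\sigma)$. The failure probability over the net is at most $dn^de^{-bn\sigma/(5L)}$, which suffices when $L'=Ld$.

On $\mathcal P_{\rm at}$, apply the scalar version to each atom, with a one-dimensional net for its threshold. The failure probability is then at most $Ln\,e^{-bn\sigma/(5L)}$, which suffices when $L'=L$.

*The sum $Q$.* Its mean is at most $4B_\sigma\sigma$, and its summands lie in $[0,1/n]$. The scalar Chernoff bound gives $\mathbb P(Q>2\mathbb EQ+t/n)\le e^{-t}$. Take $t=(d+2)\log n$, and note that $t/n\le\sigma\le B_\sigma\sigma$.

*Gradient.* Each coordinate of $\zeta$ has mean zero and variance at most $1/n$. Its centered summands are bounded by $2\sqrt L/n$. Bernstein's inequality gives the last part of (11). We also have $\mathbb E\|\zeta\|^2\le d/n$.

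**Step 3: The empirical fit.** On the event (11), for $\|v\|_\infty\le b/4$,
$$\hat{\mathcal L}_\sigma(\beta_\sigma+v)-\hat{\mathcal L}_\sigma(\beta_\sigma)\ge-\|\zeta\|\|v\|_\Sigma+\tfrac b{28}\|v\|_\Sigma^2.$$
The range of $\sigma$ implies $\|\zeta\|^2\lesssim1/(C_0^2L)$, so the right side is positive when $\|v\|_\infty=b/4$. Thus
$$\hat\beta\in\mathcal B,\qquad\hat{\mathcal L}_\sigma(\hat\beta)\ge\hat{\mathcal L}_\sigma(\beta_\sigma)-7\|\zeta\|^2/b. \tag{12}$$
With $\bar\lambda=\sup_x\lambda(x)$, it follows that
$$\bar\lambda^2\le14L/b\le n\sigma/20,\qquad\sum_iw_ih_i\le Q(\hat\beta)/\sigma\lesssim B_\sigma .$$

**Step 4: The cost of the correction.** Let $\mathcal D$ satisfy (11), and let $\mathcal D'=\mathcal D^{i\leftarrow z'}$ for an arbitrary $z'$. Primes denote quantities computed on $\mathcal D'$. By Lemma B.1, (7) and $h_i\le1/(4\sigma)$,
$$\hat H'\succeq\tfrac12(\hat H-w_ih_i\phi_i\phi_i^\top)\succeq\tfrac14\hat H .$$
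So $\lambda'\le2\lambda$, and $\delta'$ is finite.

Put $\bar\delta_i=\frac4n\lambda(X_i)\min\{\bar\lambda,\kappa\lambda(X_i)\}$, which is at most $\sigma/5$. Then $\delta'(X_i)\le4\bar\delta_i$ and $|\phi_i^\top(\beta'-\hat\beta)|\le\bar\delta_i$. With $a_i$ as in (9), inequality (7) gives
$$c(Z_i;\mathcal D')\le a_i+5e\,h_i\bar\delta_i .$$
Now $\sum_iw_ih_i\lambda(X_i)^2=\operatorname{tr}(\hat H^{-1}\hat H)=d$. By Cauchy–Schwarz, $\sum_iw_ih_i\lambda(X_i)\lesssim\sqrt{dB_\sigma}$. Therefore
$$\sum_iw_ih_i\bar\delta_i\lesssim\varepsilon:=\tfrac1n\min\{\kappa d,\sqrt{LdB_\sigma}\}.$$
Note that $\varepsilon\ge d/n$. By (3), for every $f$ with values in $[0,1]$,
$$\mathbb E[f(Z)c(Z;\mathcal D)]\le\mathbb E\sum_iw_if(Z_i)a_i+C\varepsilon. \tag{13}$$
Taking $f=\mathbf 1_G$ and using (9) gives $\mathrm{Ov}\lesssim\varepsilon$.

**Step 5: Regret.** For $u=r/\sigma$, direct calculation gives
$$\ell_\sigma(r)-(\psi(u)-\tau)r=\sigma\big[\log(1+e^{-|u|})+|u|\psi(-|u|)\big]\le2\sigma e^{-|u|/2}.$$
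Apply this to the residuals $\phi_i^\top\hat\beta-S_i$. By (9) and (12), on the event (11),
$$\sum_iw_iS_ia_i\le U+2\sigma Q(\hat\beta),\qquad U=\tau\sum_iw_iS_i-\hat{\mathcal L}_\sigma(\beta_\sigma)+7\|\zeta\|^2/b .$$
Off that event, the left side is at most $1\le U+3$.

Since $\mathcal L_\sigma(\beta_\sigma)\ge\mathcal L(\beta^*)$, identity (2) gives $\mathbb EU\le\mathbb E[Sc^*]+7d/(bn)$. Taking $f=s$ in (13) proves (5).

Finally, the stated bandwidth is admissible when $n\ge CL^4\log^3n$. It satisfies $B_\sigma\sigma^2\le\sigma$ and $B_\sigma\sigma^2\le\sqrt{B_\sigma}\,\sigma^{3/2}\le\sqrt{LdB}/n$. Whichever term attains the minimum defining $\sigma$, we also have $\varepsilon\le\sigma$. This proves (6). ∎

### C.2 Proof of Theorem 5.3

**Step 1: Concentration.** Let $\bar R_A(t)=\mathbb E[\mathbf 1_A(X)(\mathbf 1\{S\le t\}-\tau)]$. This function is continuous and nondecreasing, with slope at least $bp_A$ on $[0,1]$. Let $R_A^\circ$ be the analogue of $R_A$ for the first half, and put
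$$\epsilon_A=\omega+\sup_t|R_A^\circ(t)-\bar R_A(t)|+\sup_t|R_A(t)-\bar R_A(t)|.$$
Symmetrize, sort the records by score, and apply Doob's inequality to the resulting Rademacher partial sums. This gives $\mathbb E\epsilon_A^2\lesssim p_A/n$.

Let $u=b^2/(8\sqrt L)$, and let $\mathcal E$ be the event that $\epsilon_A\le up_A$ for all $A$. The bounded-differences inequality gives $\mathbb P(\mathcal E^c)\le Le^{-n/(CL^3)}\le1/n$.

Since $\eta_A$ lies between the left and right limits of $R_A^\circ$ at $\hat g_A$, we have
$$|\eta_A-\bar R_A(\hat g_A)|+\sup_t|R_A(t)-\bar R_A(t)|\le\epsilon_A-\omega. \tag{14}$$

**Step 2: Location of the thresholds.** Work on $\mathcal E$, and put $\Delta_A=\hat g_A-g_A^*$. Both $\sum_A\Delta_A\eta_A$ and $\sum_A\Delta_A\bar R_A(g_A^*)$ vanish. So (14) gives
$$b\sum_Ap_A|\Delta_A|\min\{|\Delta_A|,b\}\le\sum_A\Delta_A\big(\bar R_A(\hat g_A)-\bar R_A(g_A^*)\big)\le u\sum_Ap_A|\Delta_A|.$$
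Subtract the last expression from the first. Each atom contributes at least $-p_Au^2/(4b)$. An atom with $|\Delta_A|\ge b/2$ would contribute at least $b^3/(8L)>u^2/(4b)$, which is impossible. Hence $|\Delta_A|<b/2$ for all $A$.

Put $t_A=t_A^{(2)}$. The points $\hat g_A\pm3\epsilon_A/(bp_A)$ lie in $[0,1]$. By (14), $R_A$ is at least $\eta_A+2\omega$ at the upper point and below $\eta_A$ at the lower one. Scores are almost surely distinct, so
$$|t_A-\hat g_A|\le\frac{3\epsilon_A}{bp_A},\qquad R_A(t_A)\le\eta_A+3\omega. \tag{15}$$

**Step 3: Over-coverage and regret.** Let $a_i$ indicate that record $i$ of the second half is covered by $\mathcal C^{(2)}$. By (3) and (10), for bounded $f\ge0$,
$$\mathbb E[f(Z)c(Z;\mathcal D)]\le\mathbb E\sum_iw_if(Z_i)a_i .$$
With (15), this gives $\mathrm{Ov}\le3N\omega+1/n$.

Let $\hat{\mathcal L}_A(t)=\sum_{i:X_i\in A}w_i\ell(t-S_i)$ on the second half. It is convex, with subgradient $R_A(t)$. On $\mathcal E$, using (15) and $\sum_A\hat g_A\eta_A=0$,
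$$\begin{aligned}\sum_iw_iS_i(a_i-\tau)&=\sum_A\big[t_AR_A(t_A)-\hat{\mathcal L}_A(t_A)\big]\\&\le-\sum_A\hat{\mathcal L}_A(\hat g_A)+\sum_A(t_A-\hat g_A)\big(\eta_A-R_A(\hat g_A)\big)+3N\omega\\&\le-\sum_A\hat{\mathcal L}_A(\hat g_A)+\sum_A\frac{3\epsilon_A^2}{bp_A}+3N\omega .\end{aligned}$$
The last two terms have expectation $O(N/n)$.

Given the first half, $\sum_A\hat{\mathcal L}_A(\hat g_A)$ has mean at least $\mathcal L(\beta^*)$. It is at most $1$ on the event $\{\max_A|\Delta_A|<b/2\}$, which depends only on the first half and contains $\mathcal E$. Restricting expectations to $\mathcal E$ therefore costs $O(1/n)$. Identity (2) now gives $\mathrm{Reg}\lesssim N/n$. ∎

## D Proof of Theorem 5.4

Put $\rho=\min(\alpha,\tau)/2$ and $h=24\kappa^2$. The covariate space consists of $M$ disjoint copies of the following block.

**Step 1: Groups.** A block has $3J+1$ atoms, namely $u_0,\dots,u_J$ and $v_j,v_j'$ for $0\le j<J$. Its groups are the unions
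$$G_j^1=u_j\cup v_j,\qquad G_j^2=u_j\cup v_j',\qquad G_j^3=v_j\cup v_j'\cup u_{j+1},\qquad0\le j<J.$$
Every atom is a single covariate value, except $u_0=\{x_+,x_-\}$.

For any numbers $(F_A)$, write $F_G=\sum_{A\subseteq G}F_A$. Then
$$F_{u_{j+1}}=2F_{u_j}+F_{G_j^3}-F_{G_j^1}-F_{G_j^2}. \tag{16}$$
The vectors with all $F_G=0$ are therefore the multiples of $\chi$, where $\chi_{u_j}=2^j$ and $\chi_{v_j}=\chi_{v_j'}=-2^j$. It follows that the group indicators are linearly independent and that the imbalance is $2^J=\kappa$. Moreover, a function $g$ on the atoms of a block belongs to $\mathcal F$ exactly when $\sum_A\chi_Ag_A=0$.

**Step 2: Distributions.** Let $g^\circ=\frac14\sum_G\mathbf 1_G$. It takes values in $\{\frac14,\frac12,\frac34\}$ and equals $\frac12$ on $u_0$. The score laws are as follows.

- On an atom $A\ne u_0$, the density is $h$ on $[g_A^\circ-\rho/h,\,g_A^\circ+\rho/h]$. Mass $\tau-\rho$ is uniform on the part of $[0,1]$ below this window, and mass $\alpha-\rho$ is uniform on the part above it.
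- At $x_\pm$, mass $\tau\pm\rho$ is uniform on $[0,\frac12]$, and the rest is uniform on $[\frac12,1]$.

All these densities $f_x$ lie between $b$ and $h$. Define the label by $Y=\int_0^Stf_X(t)\,dt$. Its conditional density is $1/S$, as the theorem requires.

Only the covariate distribution varies. Each block has parameters $\theta\in[-\frac1{4\kappa},\frac1{4\kappa}]$ and $\nu\in[0,\frac12]$. Assign unnormalized masses as follows:

- $e^\theta$ to each of $u_J$ and $x_-$;
- $e^\nu$ to each of $v_{J-1}$ and $v_{J-1}'$;
- $1$ to every other covariate value.

Write $\mu_A$ for the mass of an atom and $T$ for the total over all blocks. Every covariate value has mass in $[\frac12,2]$. Hence $d/2\le T\le4d$ and $p_A\ge1/(8d)$.

**Step 3: The oracle.** Fix a block, and let $R(t)=T\,\mathbb E[\mathbf 1_{u_0}(X)(\mathbf 1\{S\le t\}-\tau)]$. This function is nondecreasing and $6$-Lipschitz, with $R(\frac12)=z_0:=\rho(1-e^\theta)$. Put
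$$V=\sum_{A\ne u_0}\frac{\chi_A^2}{\mu_Ah}\le\frac{4\kappa^2}h=\frac16 .$$
The equation $R(\frac12-zV)=z$ has a solution $z$ between $z_0/2$ and $z_0$. Consequently $\kappa|z|\le\rho/2$, and
$$\kappa z\ge\frac\rho{16}\ \text{ at }\theta=-\frac1{4\kappa},\qquad\kappa z\le-\frac\rho{16}\ \text{ at }\theta=\frac1{4\kappa}. \tag{17}$$

Set $g_{u_0}^*=\frac12-zV$, and $g_A^*=g_A^\circ+z\chi_A/(\mu_Ah)$ for $A\ne u_0$. The latter thresholds lie in their windows, and $\sum_A\chi_Ag_A^*=0$, so $g^*\in\mathcal F$. On every atom,
$$T\,\mathbb E[\mathbf 1_A(X)(\mathbf 1\{S\le g_A^*\}-\tau)]=z\chi_A .$$
These values sum to zero over each group, so $g^*$ is the oracle threshold. It lies in $[\frac18,\frac78]$, and hence $P\in\mathcal P_{\rm at}(8d,h)$.

We next show that every coefficient $\beta_G^*$ is at least $1/8$. Off $u_0$, we have $|g^*-g^\circ|\le\epsilon:=\rho/h$. Let $\gamma_j=\beta^*_{G_j^3}-\frac14$. The atom $u_J$ gives $|\gamma_{J-1}|\le\epsilon$. For $1\le j<J$, the atoms $u_j,v_j,v_j'$ give $|\gamma_{j-1}|\le2|\gamma_j|+3\epsilon$. Thus $|\gamma_j|+3\epsilon\le2\kappa\epsilon$.

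The coefficients of $G_j^1$ and $G_j^2$ differ from $\frac14$ by at most $|\gamma_j|+\epsilon$. Since $2\kappa\epsilon\le\frac18$, the claim follows.

**Step 4: Small regret forces a strong response.** Consider a valid procedure on i.i.d. data from $P$. Let $e_A$ be its coverage probability given $X\in A$, minus $\tau$, and put $F_A=\mu_Ae_A$. Validity gives $F_G\ge0$. For each block, define
$$r=\frac{(F_{u_0}-z)^2}{24}+\frac18\sum_{G\text{ in the block}}F_G .$$

On $u_0$, the procedure disagrees with the oracle on unnormalized mass at least $|F_{u_0}-z|$. The mass with score within $t$ of $g^*_{u_0}$ is at most $12t$. The disagreement, weighted by $|S-g^*|$, is therefore at least $(F_{u_0}-z)^2/24$. By (2) and $\beta_G^*\ge\frac18$,
$$\sum_{\rm blocks}r\le T\,\mathrm{Reg}\le4d\,\mathrm{Reg}. \tag{18}$$
Iterating (16) gives $|F_{u_J}-\kappa F_{u_0}|\le\kappa\sum_GF_G$. Hence
$$|F_{u_J}-\kappa z|\le\kappa(5\sqrt r+8r). \tag{19}$$

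**Step 5: Validity under heterogeneity limits the response.** Partition the covariate values into *types*. In each block, $I=u_J\cup\{x_-\}$ is one type and $I'=v_{J-1}\cup v_{J-1}'$ is another. Every other value is its own type.

Condition the i.i.d. sample on the types of its $n$ records. The records remain independent. Each covariate is uniform on its type, and each label follows $p(y\mid x)$. This is a heterogeneous federation on which the procedure must be valid.

Fix a block, and let $\hat p,\hat p'$ be the fractions of records of types $I,I'$. Let $\hat e,\hat e'$ be the coverage probabilities at $u_J$ and on $I'$, minus $\tau$, conditionally on the types. In the conditional federation, the mixture gives mass $\hat p/2$ to $u_J$ and mass $\hat p'$ to $I'$. Validity on $G=G_{J-1}^3$ thus gives
$$\tfrac12\hat p\,\hat e+\hat p'\hat e'\ge0\quad\text{for every realization of the types.}$$

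For the i.i.d. instance, $F_G/T=\frac12\mathbb E\hat p\;\mathbb E\hat e+\mathbb E\hat p'\;\mathbb E\hat e'$. Taking expectations in the previous display yields
$$F_G/T\ge-\tfrac12\operatorname{Cov}(\hat p,\hat e)-\operatorname{Cov}(\hat p',\hat e').$$

The types follow an exponential family in which $n\hat p$ and $n\hat p'$ are the sufficient statistics for $\theta$ and $\nu$. As functions of the types, $\hat e$ and $\hat e'$ do not depend on the parameters. With $e'=\mathbb E\hat e'$, the two covariances therefore equal $\partial_\theta e_{u_J}/n$ and $\partial_\nu e'/n$. Since $F_G\le8r$ and $T\ge d/2$,
$$-\tfrac12\,\partial_\theta e_{u_J}-\partial_\nu e'\le\frac{16n}d\,r. \tag{20}$$

**Step 6: Averaging.** Draw all parameters independently. Each $\nu$ is uniform on its interval. Each $\theta$ is, with probability $\frac13$ each, the left endpoint of its interval, the right endpoint, or uniform on it.

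Let $\bar r=12J\sup\mathrm{Reg}$, where the supremum is over all parameter values. By (18), some block has $\mathbb Er\le\bar r$. For this block, the conditional mean of $r$ in each of the three cases for $\theta$ is at most $3\bar r$.

Let $\Delta$ be the average of $e_{u_J}$ at the left endpoint of $\theta$, minus its average at the right endpoint. By (17), (19), $\mu_{u_J}\in[\frac12,2]$ and Jensen's inequality,
$$\Delta\ge\frac\rho{16}-4\kappa\big(5\sqrt{3\bar r}+24\bar r\big).$$

Now average (20) in the case where $\theta$ is uniform. The first term averages to $\kappa\Delta$. The function $e'$ takes values in an interval of length $1$, so $\partial_\nu e'$ averages to at most $2$. Therefore
$$\frac{\kappa\rho}{16}-4\kappa^2\big(5\sqrt{3\bar r}+24\bar r\big)-2\le\frac{48n}d\,\bar r .$$

The assumption on $\kappa$ gives $2\le\kappa\rho/64$. If $\bar r\le(\rho/(2000\kappa))^2$, the subtracted middle term is at most $\kappa\rho/32$, and so $\bar r\ge\kappa\rho d/(3072n)$. In all cases,
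$$\sup\mathrm{Reg}\ge\frac1{12J}\min\Big\{\frac{\rho\kappa d}{3072\,n},\ \frac{\rho^2}{(2000\kappa)^2}\Big\},$$
which proves the theorem. ∎
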